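\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\qed}{\nobreak\hfill\ensuremath{\square}}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\tU}{\widetilde{\mathcal U}}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathsf X}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}

\title{One-Bit Mean Field Control:\\ A Product Form and Tracking Bounds for Finite Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized control of a large collection of loads is usually designed from a linearization of the mean field limit. Bu\v{s}i\'c and Meyn showed that this linearization is positive real for reversible loads that respond optimally under a relative entropy cost.

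This paper treats the nonlinear closed loop with $N$ loads, which need not be identical. The feedback is one bit, received without delay: the sign of the cumulative tracking error $Z_t$ of the whole population. The loads are finite-state Markov processes in continuous time, with uniformly bounded and non-degenerate parameters. There are three main results.
\begin{enumerate}
\item[(i)] If the two policies of each load satisfy a balance equation matched to the reference, the closed loop has an exact product-form solution. In it the loads are independent, and $Z_t$ has a Laplace distribution that does not depend on $N$. For reversible loads, any two levels of the Bu\v{s}i\'c--Meyn design are balanced, for an explicit constant reference. For non-reversible loads and time-varying references, a convex program gives a balanced pair, provided every nominal transition rate may be modified.

\item[(ii)] Under exact balance this solution attracts every other, at an exponential rate that does not depend on $N$. From any initial state with $|Z_0|\le N$, convergence in total variation takes time $O(\log N)$. This order is best possible.

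\item[(iii)] Suppose that balance is only approximate and that the data vary slowly, both within a small tolerance per load that does not depend on $N$. Then for all large $N$, and every initial state with $|Z_0|\le N$,
\[
\E|Z_t|\le C+CNe^{-\lambda t},\qquad t\ge0 .
\]
In particular, two fixed policies track slowly varying references whose amplitude is a small fixed fraction of $N$, with long-run cumulative error bounded uniformly in $N$.
\end{enumerate}
\end{abstract}

\section{Introduction}

A mean field model replaces a large random population by a deterministic flow of probability distributions. In applications to power systems the population consists of flexible loads. A balancing authority broadcasts a common signal so that their total consumption follows a reference \cite{mey15}. The feedback law is normally chosen after two approximations: the population is made infinite, and the resulting model is linearized.

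The starting point of this paper is the architecture of Bu\v{s}i\'c and Meyn \cite{bm14}, which builds on the control formulation of Todorov \cite{tod07}. A load has an irreducible nominal generator $\D$ on a finite set, with invariant distribution $\pi$, and consumes power $\U(x)$ in state $x$. Given a broadcast value $\zeta$, it maximizes the long-run average of $\zeta\U$ minus its relative entropy rate with respect to the nominal model. The optimal generator is
\begin{equation}
\D_\zeta=I_{v_\zeta}^{-1}[\D+\zeta I_{\U}-\Lambda_\zeta I]I_{v_\zeta},
\qquad [\D+\zeta I_{\U}]v_\zeta=\Lambda_\zeta v_\zeta ,
\label{e:Dzeta}
\end{equation}
where $I_f$ is the diagonal matrix with entries $f$, and $v_\zeta>0$ is the Perron--Frobenius eigenvector.

It is proved in \cite{bm14} that the linearization of $\frac{d}{dt}\mu_t=\mu_t\D_{\zeta_t}$ is positive real when $\D$ is reversible. That paper asks whether the nonlinear model is passive, and whether reversibility can be relaxed. A later design gives positive real linearizations without reversibility \cite{bm16}. Passivity matters because of what it promises in closed loop, and so the question taken up here is, \textit{how well does the actual population, finite and heterogeneous, track a reference under feedback?}

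Let $X^i_t$ be the state of load $i$, let $Y_t=\sum_{i=1}^N\U_i(X^i_t)$ be the total power, and let $r_t$ be a deterministic reference. Neither is divided by $N$. The authority computes the cumulative error $Z_t$ and broadcasts its sign:
\begin{equation}
\frac{d}{dt}Z_t=r_t-Y_t,\qquad
s(z)=\begin{cases}+1,&z\ge0,\\-1,&z<0.\end{cases}
\label{e:loop}
\end{equation}
In the design \eqref{e:Dzeta} this means $\zeta_t=\theta+\frac c2s(Z_t)$, for an operating point $\theta$ and a gain $c>0$.

For reversible loads this closed loop can be solved exactly. At the constant reference associated with $\theta$, the invariant distribution of $(X^1,\dots,X^N,Z)$ is
\begin{equation}
\nu^1\otimes\cdots\otimes\nu^N\otimes\tfrac c2e^{-c|z|}\,dz,
\qquad \nu^i\propto\pi^i\,v^i_{\theta+c/2}\,v^i_{\theta-c/2}.
\label{e:intro}
\end{equation}
Hence $\E|Z_t|=1/c$ in steady state, whatever the size of the population. Without feedback the cumulative error is typically of order $\sqrt{Nt}$.

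The identity behind \eqref{e:intro} is a balance equation for a single load. It can also be imposed by design on non-reversible loads and along time-varying trajectories. Under uniform bounds on the loads, we prove that the product form attracts every initial condition at a rate independent of $N$. We also prove that, for large $N$, the bound on the cumulative error survives small, slowly varying errors in both the model and the reference.

\paragraph*{Related work}
Product forms for a Markov process coupled to an integrator are known for thermostats \cite{hoo85}, for processes with inert drift \cite{bas10,bur08}, and for self-repelling diffusions \cite{ben17}. The closest result is the criterion of Burdzy and White \cite[Thm.~2.1]{bur08} for finite chains whose rates depend continuously on the integrator. In the stationary case our balance equation is their equation with a Laplace density, and the passage from balance to product form is elementary. What is added here is that the generators \eqref{e:Dzeta} satisfy it, together with global estimates that are uniform in $N$.

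The $L^2$ estimate below follows the hypocoercivity method of Dolbeault, Mouhot and Schmeiser \cite{dms15}, which is also used in \cite{ben17}. Estimates uniform in the number of particles are known for mean field kinetic diffusions \cite{mon16,che23}, and bounds on the steady-state mean field error for heterogeneous populations are given in \cite{yin26}. Fioravanti et al.\ \cite{fio19} show that integral action can destroy unique ergodicity of an ensemble in discrete time. Their obstruction is that the integrator is confined to a lattice. In continuous time it is removed by the random jump times (Lemma~\ref{t:smooth}).

The paper is arranged as follows. Balanced generators are constructed in Sec.~\ref{s:design}. Sec.~\ref{s:loop} contains the three theorems on the closed loop, an example, and the proofs. Limitations and open problems are discussed in Sec.~\ref{s:conc}.

\section{Construction of balanced generators}
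\label{s:design}

This section concerns a single load. Distributions are row vectors, and $\nu(f)=\sum_x\nu(x)f(x)$. Given $\nu$, we write $\tU=\U-\nu(\U)$, and $\nu\cdot\tU$ for the row vector with entries $\nu(x)\tU(x)$.

A \textit{plan} is a continuously differentiable path $\{\nu_t\}$ of strictly positive distributions. We seek two generators $Q_t^+$, $Q_t^-$ that satisfy the \textit{balance equation} with gain $c>0$,
\begin{equation}
\nu_tQ_t^s=\dot\nu_t+sc\,\nu_t\cdot\tU_t,\qquad s=\pm1 .
\label{e:balance}
\end{equation}
For a reversible load, any two members of the family \eqref{e:Dzeta} will do.

\begin{proposition}
\label{t:pair}
Suppose that $\D$ is irreducible and reversible. Let $a>b$, and let $\nu$ be the distribution proportional to $\pi(x)v_a(x)v_b(x)$. Then
\begin{equation}
\nu\D_a=(a-b)\,\nu\cdot\tU,\qquad
\nu\D_b=-(a-b)\,\nu\cdot\tU,\qquad
\nu(\U)=\frac{\Lambda_a-\Lambda_b}{a-b}.
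\label{e:pair}
\end{equation}
Moreover, the nonlinear mean field model is passive for inputs with values in $\{a,b\}$. That is, along any strictly positive solution the relative entropy satisfies
\begin{equation}
\frac12\frac{d}{dt}D(\mu_t\|\nu)\le\Bigl(\zeta_t-\frac{a+b}{2}\Bigr)\bigl(\mu_t(\U)-\nu(\U)\bigr).
\label{e:passive}
\end{equation}
\end{proposition}

\paragraph*{Proof of Proposition~\ref{t:pair}}
By reversibility, $\pi\cdot v_b$ is a left eigenvector of $\D+bI_\U$ with eigenvalue $\Lambda_b$. It is proportional to $\nu I_{v_a}^{-1}$. Hence \eqref{e:Dzeta} gives
\[
\nu\D_a\,(x)=\nu(x)\bigl[(a-b)\U(x)-\Lambda_a+\Lambda_b\bigr].
\]
These entries sum to zero, which identifies $\nu(\U)$. Exchanging $a$ and $b$ completes the proof of \eqref{e:pair}.

Let $f=\mu_t/\nu$ and $Q=\D_{\zeta_t}$. The inequality $\log u\le u-1$ gives
\[
\frac{d}{dt}D(\mu_t\|\nu)=\sum_{x\ne x'}\nu(x)Q(x,x')f(x)\log\frac{f(x')}{f(x)}\le\nu Qf .
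\]
Substituting \eqref{e:pair} yields \eqref{e:passive}.
\qed

If $b=-a$ then $\nu=\pi+O(a^2)$. Letting $a\downarrow0$ in \eqref{e:pair} therefore gives $\pi\D_0'=2\pi\cdot\tU$. This is the formula from which the positive real condition is deduced in \cite{bm14}.

Without reversibility, or for a general plan, we keep the exponential form of \eqref{e:Dzeta} and replace the eigenvector problem by a convex program. For a function $h$, let $\D^h$ be the generator with off-diagonal entries $\D(x,x')e^{h(x')-h(x)}$. The next result is a variant of classical matrix balancing \cite{eav85}.

\begin{proposition}
\label{t:design}
Suppose that $\D$ is irreducible, that $\nu$ is strictly positive, and that the entries of the row vector $\omega$ sum to zero. Then $\nu\D^h=\omega$ for a function $h$ that is unique up to an additive constant. The generator $\D^h$ depends smoothly on $\nu$, $\omega$ and the nonzero rates of $\D$. Among generators with $\nu Q=\omega$, it minimizes the relative entropy rate
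\[
\sum_{x\ne x'}\nu(x)\Bigl[Q(x,x')\log\frac{Q(x,x')}{\D(x,x')}-Q(x,x')+\D(x,x')\Bigr].
\]
\end{proposition}

\paragraph*{Proof of Proposition~\ref{t:design}}
Consider, on functions modulo constants,
\[
\Phi(h)=\sum_{x\ne x'}\nu(x)\D(x,x')e^{h(x')-h(x)}-\sum_x\omega(x)h(x).
\]
Its gradient is $\nu\D^h-\omega$, and its Hessian is positive definite by irreducibility. Let $d$ be the number of states and $\osc h=\max h-\min h$. On a simple directed path from a minimizer of $h$ to a maximizer, some edge has $h(x')-h(x)\ge(\osc h)/d$. The first sum thus grows exponentially in $\osc h$, and the second at most linearly. So $\Phi$ has a unique critical point, which depends smoothly on the data by the implicit function theorem.

The relative entropy rate is convex in $Q$, and is finite only if $Q$ uses no transition forbidden by $\D$. For such $Q$, its derivative at $\D^h$ in the direction $Q-\D^h$ is $(\nu Q-\nu\D^h)h=0$. This proves optimality.
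\qed

Taking $\omega=\dot\nu_t\pm c\,\nu_t\cdot\tU_t$ solves \eqref{e:balance} for any plan and any gain. The computation is local to the load and introduces no new transitions. In the setting of Proposition~\ref{t:pair} it returns $\D_a$ and $\D_b$, by uniqueness.

\section{The finite population in closed loop}
\label{s:loop}

Load $i$ has a finite state space $\X_i$, a power function $\U_i$, a plan $\nu^i_t$, and two generators $Q^{i,\pm}_t$. The generators and the reference are deterministic and continuous in $t$. At time $t$ the load jumps according to $Q_t^{i,s(Z_t)}$, with $Z$ given by \eqref{e:loop}. The motion of $Z$ between jumps does not involve $s$, so the discontinuous feedback causes no difficulty in defining the process.

Throughout this section the following hold for some $\delta\in(0,1)$ and all $i$, $s$, $t$:
\begin{enumerate}
\item[(A1)] $\U_i$ is non-constant, takes values in $[0,1]$, and its distinct values differ by at least $\delta$.
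\item[(A2)] $\nu^i_t(x)\ge\delta$ for each $x\in\X_i$. In particular, $|\X_i|\le1/\delta$.
\item[(A3)] The total rate out of each state under $Q^{i,s}_t$ is at most $1/\delta$. There is a strongly connected directed graph on $\X_i$, independent of $s$ and $t$, whose edges have rate at least $\delta$.
\end{enumerate}
Consider the design of Proposition~\ref{t:design} with a fixed gain, under (A1) and (A2). If the nonzero nominal rates lie in a fixed compact subset of $(0,\infty)$ and the $\dot\nu^i_t$ are uniformly bounded, then (A3) holds by compactness, after reducing $\delta$.

Denote
\[
\nu_t=\bigotimes_{i=1}^N\nu^i_t,\qquad
\bar r_t=\sum_{i=1}^N\nu^i_t(\U_i),\qquad
\rho(z)=\tfrac c2e^{-c|z|},\qquad
\Pi_t=\nu_t\otimes\rho(z)\,dz .
\]
For $\beta\in[0,1]$, the system is called \textit{$\beta$-balanced} if for all $i$, $s$, $t$,
\begin{equation}
|r_t-\bar r_t|\le\beta N,\qquad
\bigl|\nu^i_tQ^{i,s}_t-\dot\nu^i_t-sc\,\nu^i_t\cdot\tU^i_t\bigr|\le\beta\nu^i_t\quad\text{entrywise},
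\label{e:approx}
\end{equation}
where $\tU^i_t=\U_i-\nu^i_t(\U_i)$. It is \textit{balanced} if this holds with $\beta=0$.

The symbols $C$ and $\lambda$ denote positive constants that may change from line to line. \textit{They depend only on $\delta$ and $c$.}

\begin{theorem}
\label{t:exact}
Suppose that the system is balanced. If $(X_0,Z_0)$ has distribution $\Pi_0$, then $(X_t,Z_t)$ has distribution $\Pi_t$ for every $t\ge0$.
\end{theorem}

\begin{theorem}
\label{t:mix}
Suppose that the system is balanced. Then the following hold for every $N\ge1$.
\begin{enumerate}
\item[(i)] If $(X_0,Z_0)$ has a density $F_0\in L^2(\Pi_0)$, then the density $F_t$ of $(X_t,Z_t)$ with respect to $\Pi_t$ satisfies
\[
\|F_t-1\|_{L^2(\Pi_t)}\le2e^{-\lambda_0t}\|F_0-1\|_{L^2(\Pi_0)},
\qquad\lambda_0=\frac{\delta^{13}}{114}\min(1,c^2N).
\]
\item[(ii)] For every deterministic initial state $(x_0,z_0)$,
\[
\bigl\|\Prob\{(X_t,Z_t)\in\cdot\,\}-\Pi_t\bigr\|_{\rm TV}\le CN^C\exp\bigl(C|z_0|/N-\lambda t\bigr).
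\]
\end{enumerate}
\end{theorem}

The third theorem does not require exact balance, and no formula for the distribution is available in its setting.

\begin{theorem}
\label{t:track}
There are $\beta_0>0$ and $N_0$, depending only on $\delta$ and $c$, with the following property. Suppose that $N\ge N_0$ and that the system is $\beta$-balanced with $\beta\le\beta_0$. Suppose also that the generators are $C^1$ in $t$, that $r$ is $C^2$, and that
\begin{equation}
|\dot\nu^i_t|,\ |\dot Q^{i,s}_t|\le\beta\quad\text{entrywise},\qquad|\dot r_t|,\ |\ddot r_t|\le\beta N .
\label{e:slow}
\end{equation}
Then for every initial state with $|Z_0|\le N$,
\begin{equation}
\E|Z_t|+\frac1N\E\bigl[(Y_t-r_t)^2\bigr]\le C+CNe^{-\lambda t},\qquad t\ge0 .
\label{e:track}
\end{equation}
\end{theorem}

For example, let the plans and generators be constant and satisfy \eqref{e:balance}. Then \eqref{e:track} holds for every reference with $|r_t-\bar r|,\,|\dot r_t|,\,|\ddot r_t|\le\beta_0N$. The loads receive nothing except the bit $s(Z_t)$.

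For the design of \cite{bm14}, with no modification at the loads, we obtain the following.

\begin{corollary}
\label{t:BM}
Suppose that each nominal generator $\D^i$ is irreducible and reversible, has at most $1/\delta_0$ states, and has its nonzero jump rates in $[\delta_0,1/\delta_0]$. Suppose that (A1) holds with constant $\delta_0$. Let load $i$ use $\D^i_{\zeta_t}$, where $\zeta_t=\theta_t+\frac c2s(Z_t)$ and $\theta$ is deterministic, $C^1$, and bounded by $\theta_{\max}$. Define
\[
\varrho(\theta)=\frac1c\sum_{i=1}^N\bigl(\Lambda^i_{\theta+c/2}-\Lambda^i_{\theta-c/2}\bigr).
\]
Then the following hold, with constants depending only on $\delta_0$, $c$ and $\theta_{\max}$.
\begin{enumerate}
\item[(i)] If $\theta$ is constant and $r\equiv\varrho(\theta)$, then \eqref{e:intro} is the unique invariant distribution, and the bounds of Theorem~\ref{t:mix} hold.
\item[(ii)] There is $\beta_1>0$ such that \eqref{e:track} holds whenever $N\ge N_0$, $|Z_0|\le N$, $|\dot\theta_t|\le\beta_1$, and $r$ is $C^2$ with $|r_t-\varrho(\theta_t)|,\,|\dot r_t|,\,|\ddot r_t|\le\beta_1N$.
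\end{enumerate}
\end{corollary}

\paragraph*{Proof of Corollary~\ref{t:BM}}
Take $\nu^i_t$ as in \eqref{e:intro}, with $\theta=\theta_t$. The parameters range over a compact set, and the normalized Perron--Frobenius eigenvector is a positive, smooth function of them. Hence (A1)--(A3) hold for some $\delta$, and $\dot\nu^i_t$ and $\dot Q^{i,s}_t$ are $O(|\dot\theta_t|)$. By Proposition~\ref{t:pair}, $\bar r_t=\varrho(\theta_t)$, and the only defect in \eqref{e:balance} is the term $\dot\nu^i_t$. The three theorems now apply.
\qed

Each $\Lambda^i$ is convex, with asymptotic slopes $\min\U_i$ and $\max\U_i$. So every level strictly between the minimum and maximum total power equals $\varrho(\theta)$ for some $\theta$.

The proofs of the theorems take four steps. Sec.~\ref{s:density} derives the equation for the density, and Sec.~\ref{s:L2} proves its decay in $L^2$. That estimate alone would give a convergence time of order $N$, since the initial norm can be exponentially large. Sec.~\ref{s:large} shows that large norms collapse much faster. Sec.~\ref{s:track} combines this fact with a local Lyapunov function.

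We first give an example, which shows that the order $\log N$ in Theorem~\ref{t:mix} cannot be improved. Take identical loads on $\{0,1\}$ with $\U(x)=x$, and let
\[
\nu^i=(\tfrac12,\tfrac12),\qquad Q^s(0,1)=1+s/4,\qquad Q^s(1,0)=1-s/4,\qquad r=N/2 .
\]
This system is balanced with $c=1$, so $\Var Z_t=2$ in steady state. With both rates fixed at $1$, the steady-state variance of $Z_t-Z_0$ would instead be asymptotic to $Nt/4$.

Now let $N$ be even and start half of the loads in state $1$. Let $M_t$ be the power of these loads minus the power of the others. For either value of $s$, its drift is $-2M_t$ and its unit jumps have total rate at most $2N$. Hence $\E M_t=Ne^{-2t}/2$ and $\Var M_t\le N/2$. Under $\Pi$ the same statistic has mean zero and variance $N/4$. By Chebyshev's inequality, the total variation distance at time $\frac15\log N$ tends to one.

\subsection{The density equation}
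\label{s:density}

From here on $x=(x_1,\dots,x_N)$, $Y(x)=\sum_i\U_i(x_i)$ and $s=s(z)$. Time indices are often dropped. The symbol $\nu(\cdot)$ denotes integration over $x$ with $z$ fixed. Let $Q$ be the generator on $\prod_i\X_i$ in which coordinate $i$ moves according to $Q_t^{i,s}$, and put
\[
\T=\partial_t+(r_t-Y(x))\,\partial_z,\qquad\A=\T+Q .
\]
Let $\widehat Q$ be the generator with off-diagonal entries $\widehat Q(x,x')=\nu(x')Q(x',x)/\nu(x)$, and let
\[
\Gamma(f)(x)=\sum_{x'\ne x}\widehat Q(x,x')\bigl(f(x')-f(x)\bigr)^2 .
\]
The total jump rate is at most $N/\delta$ for $Q$, and at most $N/\delta^2$ for $\widehat Q$.

\begin{lemma}
\label{t:density}
Suppose that the system is $\beta$-balanced. Start it at time $t_0$ from a finite signed measure with bounded density $F_{t_0}$ with respect to $\Pi_{t_0}$. Then the measure at time $t$ has a density $F_t$ with respect to $\Pi_t$, bounded on bounded time intervals.

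Let $g$ be bounded and Lipschitz in $(t,z)$ on such intervals. Then $\Pi(Fg)$ and $\Pi(F^2g)$ are absolutely continuous in $t$, with
\begin{align}
\frac{d}{dt}\Pi(Fg)&=\Pi(F\,\A g),\label{e:lin}\\
\frac{d}{dt}\Pi(F^2g)&=\Pi\bigl(F^2(\A g+Rg)\bigr)-\Pi\bigl(g\,\Gamma(F)\bigr),\label{e:quad}
\end{align}
for a function $R$ satisfying $|R|\le(1+c)\beta N$.
\end{lemma}

\paragraph*{Proof of Lemma~\ref{t:density} and Theorem~\ref{t:exact}}
Let $p_t$ be the measure at time $t$, and let $b_t(x)=\int_{t_0}^t(r_u-Y(x))\,du$. For bounded measurable $h$, the process $\mathbb I\{X_t=x\}h(Z_t-b_t(x))$ is constant between jumps. Compensating its jumps gives
\begin{equation}
p_t\bigl(x,\cdot+b_t(x)\bigr)=p_{t_0}(x,\cdot)+\int_{t_0}^t(p_uQ)\bigl(x,\cdot+b_u(x)\bigr)\,du .
\label{e:forward}
\end{equation}
The rates are bounded, so this equation has a unique solution of locally bounded total variation norm, given by Picard iteration. Since $\rho(z+b)\le e^{c|b|}\rho(z)$, the iteration also converges in the supremum norm of densities with respect to $\rho$. Thus $F_t$ exists and is locally bounded. Identifying measures with their densities, \eqref{e:forward} says that $\T p=pQ$ along almost every characteristic.

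Since $\rho'=-cs\rho$, we have
\[
\frac{\T\Pi}{\Pi}=\sum_i\frac{\dot\nu^i(x_i)}{\nu^i(x_i)}+cs(Y-r),
\qquad
\frac{\Pi Q}{\Pi}=\sum_i\frac{(\nu^iQ^{i,s})(x_i)}{\nu^i(x_i)} .
\]
Define $R$ by $\Pi Q-\T\Pi=R\,\Pi$. Its bound follows from \eqref{e:approx} and $\sum_i\tU^i(x_i)=Y-\bar r$. If $\beta=0$, then $\Pi$ solves \eqref{e:forward}, and uniqueness proves Theorem~\ref{t:exact}.

For any $f$ we have $(f\Pi)Q=\Pi\,\widehat Qf+f\,(\Pi Q)$. Applied to $F$, this gives $\T F=\widehat QF+RF$. Applied to $F^2$, together with $\widehat Q(F^2)=2F\widehat QF+\Gamma(F)$, it gives
\[
\T(F^2\Pi)=(F^2\Pi)Q+RF^2\Pi-\Gamma(F)\Pi .
\]
Multiply this equation and $\T p=pQ$ by $g$, and use the product rule along characteristics. Summing over $x$ and integrating over $z$ yields \eqref{e:lin} and \eqref{e:quad}.
\qed

We next record some properties of the product measure $\nu$. Write $\Ent_\nu(f)=\nu(f\log f)-\nu(f)\log\nu(f)$, and define
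\[
\varepsilon=Y-\bar r_t,\qquad\sigma^2=\nu(\varepsilon^2),\qquad\xi=QY-\nu(QY).
\]

\begin{lemma}
\label{t:static}
For each $t$ and $z$, and every function $f$ of $x$,
\begin{equation}
\Var_\nu(f)\le\delta^{-3}\nu(\Gamma(f)),\qquad\Ent_\nu(f^2)\le4\delta^{-4}\nu(\Gamma(f)).
\label{e:LSI}
\end{equation}
Moreover, for some $\kappa=\kappa(\delta)>0$,
\begin{equation}
\delta^4N\le\sigma^2\le\frac N4,\qquad\Var_\nu(\varepsilon^2)\le N^2,\qquad\nu(\xi^2)\le\frac N{\delta^2},\qquad\nu\bigl(e^{\kappa(\varepsilon^2+\xi^2)/N}\bigr)\le2 .
\label{e:moments}
\end{equation}
If the system is $\beta$-balanced, then
\begin{equation}
|\A\varepsilon-cs\sigma^2-\xi|\le\beta N .
\label{e:force}
\end{equation}
\end{lemma}

\paragraph*{Proof of Lemma~\ref{t:static}}
Consider a single load. Each edge of the graph in (A3) has weight at least $\delta^2$ in $\nu(\Gamma(f))$. The Cauchy--Schwarz inequality along a path of length at most $1/\delta$ gives $\nu(\Gamma(f))\ge\delta^3(\osc f)^2$. We have $\Var_\nu(f)\le(\osc f)^2$, and
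\[
\Ent_\nu(f^2)\le\frac{\Var_\nu(f^2)}{\nu(f^2)}\le\frac{4\max f^2}{\nu(f^2)}(\osc f)^2\le\frac4\delta(\osc f)^2 .
\]
Under a product measure, variance and entropy are each at most the sum of their expected one-coordinate versions \cite[Chs.~3--4]{blm13}. This proves \eqref{e:LSI} for $N$ loads.

Both $\varepsilon$ and $\xi$ are sums of $N$ independent centered variables. These are obtained by centering $\U_i\in[0,1]$ and $Q^{i,s}\U_i\in[-1/\delta,1/\delta]$, and $\Var_{\nu^i}(\U_i)\ge\delta^4$ by (A1) and (A2). This gives the first three bounds in \eqref{e:moments}. The last follows by integrating Hoeffding's tail bound \cite[Ch.~2]{blm13}.

Finally, $\A\varepsilon=\xi+\sum_i(\nu^iQ^{i,s}-\dot\nu^i)\U_i$, so \eqref{e:force} follows from \eqref{e:approx}.
\qed

\subsection{Convergence in $L^2$}
\label{s:L2}

The dissipation in \eqref{e:quad} acts only on $x$. As in \cite{dms15}, a small correction to the norm transfers it to $z$.

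\paragraph*{Proof of Theorem~\ref{t:mix}(i)}
By truncation and monotone convergence, it suffices to consider bounded $F_0$. Put $f=F-1$, which is a signed solution by Theorem~\ref{t:exact}. Let $\bar f=\nu(f)$ and $f_\perp=f-\bar f$. All norms are in $L^2(\Pi_t)$. Since $R=0$, \eqref{e:quad} and \eqref{e:LSI} give
\begin{equation}
\frac{d}{dt}\|f\|^2\le-\delta^3\|f_\perp\|^2 .
\label{e:micro}
\end{equation}

Define the functions of $z$,
\[
j=\nu(\varepsilon f),\qquad
\psi(z)=\frac1{\rho(z)}\int_z^\infty\bar f\rho=-\frac1{\rho(z)}\int_{-\infty}^z\bar f\rho .
\]
For $z>0$ we have $\psi(z)=\int_0^\infty\bar f(z+u)e^{-cu}\,du$, and translation by $u$ has norm at most $e^{cu/2}$ on $L^2(\R_+,\rho)$. The negative half-line is symmetric. Also $\psi'=cs\psi-\bar f$ and $j=\nu(\varepsilon f_\perp)$. Consequently,
\begin{equation}
\|\psi\|\le\tfrac2c\|\bar f\|,\qquad\|\psi'\|\le3\|\bar f\|,\qquad\|j\|\le\sigma\|f_\perp\| .
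\label{e:psi}
\end{equation}
Applying \eqref{e:lin} to functions of $z$ alone gives $\partial_t\psi=-j$ in the sense of distributions. Hence $\psi$ is bounded and Lipschitz on bounded time intervals.

Using \eqref{e:force} with $\beta=0$,
\[
\A(\varepsilon\psi)=\psi(cs\sigma^2+\xi)-\varepsilon j-\varepsilon^2\psi'
=\sigma^2\bar f-\varepsilon j+\bigl[\psi\xi-(\varepsilon^2-\sigma^2)\psi'\bigr].
\]
The bracket has zero $\nu$-mean for each $z$, so it is orthogonal to $\bar f$.

Let $B=\Pi(f\varepsilon\psi)/N$ and $m=\min(1,c\sqrt N)$. From \eqref{e:lin}, \eqref{e:moments} and \eqref{e:psi},
\begin{align*}
\dot B&\ge\delta^4\|\bar f\|^2-\|f_\perp\|^2-\Bigl(3+\frac2{c\delta\sqrt N}\Bigr)\|\bar f\|\,\|f_\perp\|\\
&\ge\frac{\delta^4}2\|\bar f\|^2-\frac{14}{\delta^6m^2}\|f_\perp\|^2 ,
\end{align*}
where the coefficient in parentheses was bounded by $5/(\delta m)$. In addition,
\[
|B|\le\|j\|\,\|\psi\|/N\le\|f\|^2/(2m).
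\]

Set $W=\|f\|^2-\delta^9m^2B/28$. Then $|W-\|f\|^2|\le\|f\|^2/56$. With \eqref{e:micro},
\[
\dot W\le-\frac{\delta^{13}m^2}{56}\|f\|^2\le-\frac{\delta^{13}m^2}{57}W .
\]
Integrating proves the claim.
\qed

\subsection{Large initial errors}
\label{s:large}

Let $E_t$ be the event that the total power $Y$ has a jump in $(0,t]$. One such jump is enough to give $Z_t$ a density.

\begin{lemma}
\label{t:smooth}
There is $q=q(\delta)>0$ such that, from any state at any time, the probability that $Y$ has no jump in the next $k$ units of time is at most $e^{-qNk}$, for each integer $k\ge0$. Moreover, for every initial state, every $t>0$, and every Borel set $S\subset\R$ with Lebesgue measure $|S|$,
\[
\Prob\{Z_t\in S,\ E_t\}\le CN^2|S| .
\]
\end{lemma}

\paragraph*{Proof of Lemma~\ref{t:smooth}}
Drive each load by its own Poisson clock of rate $1/\delta$, with independent uniform marks that select the transition. By (A3), each edge of the graph can be assigned a fixed interval of marks, of length $\delta^2$, that produces this transition whatever the values of $s$ and $t$.

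From the current state of load $i$, some path of length at most $1/\delta$ leads to a state with different power. Consider the event that, in one unit of time, the clock rings exactly the required number of times with marks that follow this path. Its probability is at least some $q(\delta)>0$. These events are independent over $i$, and each forces a jump of $Y$. The first claim follows from the Markov property.

For the second claim fix $t$. For $\Delta\ne0$ and $u\le t$ define the predictable process
\[
\Theta_\Delta(u)=Z_u+\int_u^tr_\tau\,d\tau-(Y_{u-}+\Delta)(t-u).
\]
If the last jump of $Y$ in $(0,t]$ has size $\Delta$ and occurs at time $u$, then $Z_t=\Theta_\Delta(u)$. Between jumps, $\Theta_\Delta$ is affine with slope $\Delta$.

Let $I_k=(t-k-1,t-k]\cap(0,\infty)$. The expected number of jumps in $I_k$ is at most $N/\delta$. Hence for $|\Delta|\ge\delta$,
\[
\E\bigl|\{u\in I_k:\Theta_\Delta(u)\in S\}\bigr|\le(1+N/\delta)|S|/\delta .
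\]
There are at most $N/\delta^2$ single-load transitions that change $Y$. Each has rate at most $1/\delta$ and size $|\Delta|\ge\delta$. By compensation, the probability that one of them occurs at a time $u\in I_k$ with $\Theta_\Delta(u)\in S$ is at most $CN^2|S|$.

This event is determined by time $t-k$. For the jump to be the last one, $Y$ must then remain constant for $k$ units of time, which has conditional probability at most $e^{-qk}$. Summing over $k\ge0$ completes the proof.
\qed

Fix a deterministic initial state $(x_0,z_0)$ and an integer $k\ge1$. For $t\ge k$, let $F_t$ now denote the density of $\Prob\{(X_t,Z_t)\in\cdot\,,\ E_k\}$ with respect to $\Pi_t$, and let $\bar F_t=\nu(F_t)$. Lemma~\ref{t:smooth} gives
\begin{equation}
\bar F_t(z)\le M_Ne^{c|z|},\qquad M_N=CN^2\ge1 .
\label{e:marginal}
\end{equation}
In a $\beta$-balanced system $|\dot Z|\le2N$. Since $F_k\le\delta^{-N}\bar F_k$, it follows that
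\begin{equation}
F_k\le e^{C(|z_0|+Nk)} .
\label{e:start}
\end{equation}
The following is the main estimate of the paper.

\begin{proposition}
\label{t:collapse}
There are constants $\beta_*>0$, $N_0$ and $K\ge1$, depending only on $\delta$ and $c$, with the following property. Suppose that $N\ge N_0$ and that the system is $\beta$-balanced with $\beta\le\beta_*$. Then for $t\ge t_1:=K(k+|z_0|/N)$,
\[
\Pi_t\bigl(F_t^2e^{-c|z|/6}\bigr)\le CN^2\exp\bigl(C\beta N+Ne^{-\lambda(t-t_1)}\bigr).
\]
\end{proposition}

\paragraph*{Proof of Proposition~\ref{t:collapse}}
Let $\chi(z)=\max(-N,\min(z,N))$. For a number $0<\eta\le\min(1,c/6)$ to be chosen, define
\[
\phi=-\eta\chi\varepsilon/N,\qquad G=Fe^{\phi/2},\qquad A=\Pi(G^2).
\]
Since $|\varepsilon|\le N$, we have $|\phi|\le\eta|\chi|\le c|z|/6$, and so it suffices to bound $A$. A jump of one load changes $\phi$ by at most $\eta|\chi|/N\le1$.

Introduce the probability measure $w=G^2\Pi/A$ and the conditional relative entropy
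\[
H=\frac1A\int\Ent_\nu(G^2)\,\rho(z)\,dz .
\]
The variational formula for entropy \cite[Ch.~4]{blm13}, applied for each $z$, shows that
\begin{equation}
w(g)\le H+1\qquad\text{whenever }\nu(e^g)\le2\text{ for all }z .
\label{e:DV}
\end{equation}

\textit{Step 1: Dissipation.}
Until $\eta$ is fixed, the constants do not depend on it. From \eqref{e:approx}, \eqref{e:force} and $s\chi=|\chi|$,
\[
\A\phi=-\frac\eta N\bigl[\chi'(r-Y)\varepsilon+\chi\A\varepsilon\bigr]
\le\frac\eta N\bigl[\varepsilon^2-c\sigma^2|\chi|+|\chi\xi|\bigr]+2\beta N .
\]
We have $\sigma^2\ge\delta^4N$. Since $\chi^2\le N|\chi|$, we also have $|\chi\xi|/N\le\frac12c\delta^4|\chi|+C\xi^2/N$.

The inequality $e^u-1-u\le u^2$ for $|u|\le1$ gives $e^{-\phi}\A e^\phi\le\A\phi+\eta^2|\chi|/\delta$. Therefore
\begin{equation}
e^{-\phi}\A e^\phi+R\le-\bigl(\tfrac12c\delta^4\eta-C\eta^2\bigr)|\chi|+C\eta\,\frac{\varepsilon^2+\xi^2}N+C\beta N .
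\label{e:weight}
\end{equation}
By \eqref{e:moments} and \eqref{e:DV}, $w(\varepsilon^2+\xi^2)/N\le C(H+1)$.

For a transition from $x$ to $x'$,
\[
G(x')-G(x)=e^{\phi(x')/2}\bigl(F(x')-F(x)\bigr)+G(x)\bigl(e^{(\phi(x')-\phi(x))/2}-1\bigr).
\]
Hence $\Gamma(G)\le6e^\phi\Gamma(F)+C\eta^2|\chi|G^2$. The second inequality in \eqref{e:LSI} then gives
\begin{equation}
\frac1A\Pi\bigl(e^\phi\Gamma(F)\bigr)\ge\frac{\delta^4}{24}H-C\eta^2w(|\chi|).
\label{e:diss}
\end{equation}

Substitute \eqref{e:weight} and \eqref{e:diss} in \eqref{e:quad}, with $g=e^\phi$:
\[
\frac{d}{dt}\log A\le-\Bigl(\frac{\delta^4}{24}-C\eta\Bigr)H-\bigl(\tfrac12c\delta^4\eta-C\eta^2\bigr)w(|\chi|)+C(1+\beta N).
\]
Fix $\eta$ so small that both coefficients in parentheses are positive. Then
\begin{equation}
\frac{d}{dt}\log A\le-\lambda\bigl(H+w(|\chi|)\bigr)+C(1+\beta N).
\label{e:step1}
\end{equation}

\textit{Step 2: A large norm forces large dissipation.}
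Put $\ell=\log(A/(2M_N))$, and suppose that $\ell\ge0$. Let
\[
L=\min\Bigl(N,\frac\ell{2+c}\Bigr),\qquad\mathcal S=\{|z|\le L,\ F\le e^L\bar F\}.
\]
On $\mathcal S$, \eqref{e:marginal} gives $Fe^\phi\le M_Ne^{(2+c)L}\le A/2$. Since $\Pi(F)\le1$, it follows that $w(\mathcal S)\le1/2$.

Outside $\mathcal S$ we have $|\chi|+\log^+(F/\bar F)\ge L$. The function $g=\log^+(F/\bar F)$, taken to be zero where $\bar F=0$, satisfies $\nu(e^g)\le2$. By \eqref{e:DV},
\[
H+w(|\chi|)+1\ge L/2 .
\]
Combined with \eqref{e:step1}, this shows that for suitable constants $\lambda_1$ and $C_1$,
\begin{equation}
\dot\ell\le-\lambda_1\bigl[\min(N,\ell)-C_1(1+\beta N)\bigr].
\label{e:ode}
\end{equation}
For $\ell<0$ this follows directly from \eqref{e:step1}.

\textit{Step 3: Integration.}
Choose $N_0$ and $\beta_*$ so that $C_1(1+\beta N)\le N/2$. By \eqref{e:start}, $\ell_k\le C(|z_0|+Nk)$. While $\ell\ge N$, it decreases at rate at least $\lambda_1N/2$. So for a suitable $K$ we have $\ell_t\le N$ for all $t\ge t_1$. From then on \eqref{e:ode} is linear, and gives
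\[
\ell_t\le C_1(1+\beta N)+Ne^{-\lambda_1(t-t_1)} .
\]
Since $A=2M_Ne^\ell$, the proposition follows.
\qed

\paragraph*{Proof of Theorem~\ref{t:mix}(ii)}
Let $\lambda_2=\delta^{13}\min(1,c^2)/114$, which is at most $\lambda_0$. Part (i) applies from any starting time, and by scaling to measures of any mass.

Suppose first that $N\ge N_0$. Apply Proposition~\ref{t:collapse} with $\beta=0$ at time $T=t_1+C\log N$, where $C$ is the reciprocal of the rate in that proposition. H\"older's inequality gives
\[
\Pi(F_T^{3/2})\le\Pi\bigl(F_T^2e^{-c|z|/6}\bigr)^{3/4}\,\Pi\bigl(e^{c|z|/2}\bigr)^{1/4}\le CN^{3/2}.
\]
For $M>0$, the density $\min(F_T,M)$ has $L^2$ norm at most $\sqrt M$. The rest of the distribution at time $T$, including the part carried by $E_k^c$, has mass at most $CN^{3/2}M^{-1/2}+e^{-qk}$.

For $t\ge T$, apply part (i) to the truncated density, with $M=e^{\lambda_2(t-T)}$. The total variation distance at time $t$ is then at most
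\[
CN^{3/2}e^{-\lambda_2(t-T)/2}+2e^{-qk}.
\]
This bound is trivially true for $t<T$. For $t>0$ choose $k=\lceil t/(2K)\rceil$. Then $T\le t/2+K+K|z_0|/N+C\log N$, and the claim follows.

If $N<N_0$, apply part (i) from time $k$ and use \eqref{e:start}. The distance is at most $2e^{C(|z_0|+k)-\lambda_2(t-k)}+2e^{-qk}$. Take $k=\lceil\epsilon t\rceil$ for a small constant $\epsilon>0$, and note that $|z_0|\le N_0|z_0|/N$.
\qed

\subsection{Tracking}
\label{s:track}

With $\beta>0$, the bound in Proposition~\ref{t:collapse} remains exponentially large in $N$. Its exponent is small, however, and this is enough to rule out macroscopic deviations from the plan. Near the plan, the error behaves as a damped oscillator with potential proportional to $|z|$.

\paragraph*{Proof of Theorem~\ref{t:track}}
We take $\beta_0\le\beta_*$, and reduce it finitely many times. Implied constants depend only on $\delta$ and $c$.

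\textit{Step 1: Acceleration and damping.}
Let $u=z/N$ and $y=(Y-r_t)/N$, so that $|y|\le2$ and $\T u=-y$. For each fixed sign $s$ define
\[
\alpha^s=\frac sN\Bigl(\sum_iQ^{i,s}\U_i(x_i)-\dot r\Bigr),\qquad
\gamma^s=\frac sN\Bigl(\sum_i\bigl[(Q^{i,s})^2+\dot Q^{i,s}\bigr]\U_i(x_i)-\ddot r\Bigr).
\]
While the broadcast sign is $s$, we have $\A y=s\alpha^s$ and $\A\alpha^s=\gamma^s$.

By \eqref{e:approx} and \eqref{e:slow}, $\nu^iQ^{i,s}=sc\,\nu^i\cdot\tU^i+O(\beta)$. Hence $\nu(\alpha^s)=\bar\alpha+O(\beta)$ and $\nu(\gamma^s)=\bar\gamma^s+O(\beta)$, where
\[
\bar\alpha=\frac{c\sigma^2}N\in[c\delta^4,c],\qquad
\bar\gamma^s=\frac cN\sum_i\nu^i\bigl(\tU^i\,Q^{i,s}\tU^i\bigr).
\]

For the generator $P=Q^{i,+}+Q^{i,-}$ and the function $f=\tU^i$,
\[
2\nu^i(fPf)=\nu^iP(f^2)-\sum_{x\ne x'}\nu^i(x)P(x,x')\bigl(f(x')-f(x)\bigr)^2\le C\beta-2\delta^4 .
\]
Here we used $\nu^iP=O(\beta)$, and the fact that some edge in (A3) changes $\U_i$ by at least $\delta$. So for small $\beta$ we can write
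\[
\bar\gamma^s=\bar\alpha\,(-2\kappa_0+s\kappa_1),\qquad\kappa_0\ge\delta^4/8 .
\]
The functions $\kappa_0$, $\kappa_1$ and $1/\bar\alpha$ depend only on $t$. They are bounded, and their derivatives are $O(\beta)$.

\textit{Step 2: A Lyapunov function.}
With $s=s(z)$, define
\[
V=\tfrac12y^2+\alpha^s|u|+\kappa_0uy-\kappa_1\Bigl(|u|y+\frac{y^3}{3\bar\alpha}\Bigr).
\]
This function is Lipschitz in $z$, because the discontinuous coefficient $\alpha^s$ multiplies $|u|$. Jumps of $y$ have size at most $1/N$ and total rate at most $N/\delta$. Therefore
\begin{align*}
\A\bigl(\tfrac12y^2+\alpha^s|u|\bigr)&=\gamma^s|u|+O(1/N),&
\A(uy)&=\alpha^s|u|-y^2,\\
\A\bigl(\tfrac13y^3\bigr)&=s\alpha^sy^2+O(1/N),&
\A(|u|y)&=\alpha^su-sy^2 .
\end{align*}
These expressions may be used in Dynkin's formula. Indeed, $Z$ is bounded on bounded time intervals, and along any path $y=0$ at almost every time at which $u=0$.

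If $\alpha^s$ and $\gamma^s$ are replaced by $\bar\alpha$ and $\bar\gamma^s$, the terms containing $\kappa_1$ cancel. To express the error, put
\[
\Psi=|u|+y^2,\qquad
\Omega=|y|+\sum_{s=\pm1}\bigl(|\alpha^s-\bar\alpha|+|\gamma^s-\bar\gamma^s|\bigr).
\]
The function $\Omega$ is bounded by a constant and does not depend on $z$. We obtain
\begin{align*}
\A V&\le-\kappa_0\bigl(\bar\alpha|u|+y^2\bigr)+C(\Omega+\beta)\Psi+C/N,\\
\bigl|V-\tfrac12y^2-\bar\alpha|u|\bigr|&\le C\Omega\Psi .
\end{align*}
Choose a small constant $\vartheta>0$, require $\beta_0\le\vartheta$, and let $J=(1+|u|)\,\mathbb I\{\Omega>\vartheta\}$. On $\{\Omega\le\vartheta\}$ the functions $V$ and $\Psi$ are comparable, and $\A V\le-\lambda V+C/N$. Elsewhere $\Psi$, $|V|$ and $|\A V|$ are at most $CJ$. Thus, everywhere,
\begin{equation}
\A V\le-\lambda V+C/N+CJ,\qquad\lambda\Psi\le V+CJ .
\label{e:drift}
\end{equation}

\textit{Step 3: The exceptional set.}
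Under $\nu$, each of the five quantities inside the absolute values in $\Omega$ is an average of $N$ independent bounded centered variables, plus $O(\beta)$. For $\beta_0$ small relative to $\vartheta$, Hoeffding's inequality gives $\nu\{\Omega>\vartheta\}\le Ce^{-\kappa_2N}$. The constant $\kappa_2>0$ does not depend on $\beta$. Since $x$ and $z$ are independent under $\Pi$,
\[
\Pi\bigl(J^2e^{c|z|/6}\bigr)\le Ce^{-\kappa_2N}.
\]

Given $t>0$, apply Proposition~\ref{t:collapse} with $k=\lceil t/(2K)\rceil$. As $|z_0|\le N$, we have $t_1\le t/2+2K$. After a last reduction of $\beta_0$, there is thus a constant $T_0$ such that
\[
\Pi\bigl(F_t^2e^{-c|z|/6}\bigr)\le CN^2e^{\kappa_2N/2},\qquad t\ge T_0 .
\]
Write $J_t$, $V_t$, $\Psi_t$ for the values along the process. Use the Cauchy--Schwarz inequality on $E_k$, and the bound $J_t\le2+2t\le Ck$ on its complement. For $t\ge T_0$,
\[
\E J_t\le CNe^{-\kappa_2N/4}+Cke^{-qNk}\le C/N .
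\]

On $[0,T_0]$, both $|V_t|$ and $\Psi_t$ are bounded by a constant. Dynkin's formula and \eqref{e:drift} now give $\E V_t\le C/N+Ce^{-\lambda t}$ for all $t$, and then the same bound for $\E\Psi_t$. Multiplying by $N$ yields \eqref{e:track}.
\qed

\section{Conclusions}
\label{s:conc}

The formula behind the positive real condition of \cite{bm14} is the infinitesimal form of an identity between any two optimal generators. With one-bit integral feedback, that identity determines the steady state of a finite heterogeneous population. Under (A1)--(A3), the same balance equation gives convergence and tracking bounds that are uniform in $N$, and it can be imposed on loads that are not reversible.

The results have three main limitations. First, the bound that is independent of $N$ concerns energy. The instantaneous power error has standard deviation of order $\sqrt N$ under $\Pi_t$. Second, the tolerance $\beta_0$ obtained from the proof is small, and we do not know its largest possible value. Third, as in \cite{bm14}, every nominal transition rate is assumed to be adjustable. If some transitions are fixed by nature, as in \cite{bm16}, then \eqref{e:balance} may have no solution.

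The analysis also assumes that the sign of $Z_t$ reaches the loads instantly. It remains open how the best achievable cumulative error depends on $N$ when the broadcast is sampled or delayed.

\end{document}
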